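\documentclass[11pt,a4paper]{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\spread}{spread}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}

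\title{A randomised complex-shifted Rayleigh quotient iteration that reaches each eigenspace with probability $\cos^2\theta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Projected Rayleigh Quotient Iteration (PRQI) of Friess, Gilbert and Scheichl uses a complex shift so that its limit follows the initial vector more closely. We ask whether this dependence can be made exact, so that the probability of reaching an eigenspace is determined by the initial angle $\theta$ alone. One biased coin toss per step is enough. For every Hermitian matrix and every initial vector, in exact arithmetic, our randomised iteration converges almost surely and reaches each eigenspace with probability exactly $\cos^2\theta$. It needs one linear solve per step. When the imaginary shift is the residual norm, each step multiplies the expected residual norm by at most $\sqrt3/2$, whatever the dimension and the eigenvalue spacing. This constant is optimal among unbiased steps that combine the current vector with one solve whose shift is a function of the Rayleigh quotient and the residual norm. Only the PRQI shift and its conjugate attain it. A variant with a smaller imaginary shift obeys the same global bound up to a factor two. With high probability it converges with R-order three after a number of steps that is logarithmic in the inverse gap and in $1/\cos^2\theta$. We also prove a logarithmic worst-case lower bound for methods built from unbiased steps.
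\end{abstract}

\section{Introduction}

Rayleigh Quotient Iteration (RQI) computes an eigenpair of a Hermitian matrix very quickly~\cite{parlett}, but it is hard to say in advance which one. Its basins of attraction depend on the eigenvalues, and they degenerate when eigenvalues are close~\cite{batterson}. Friess, Gilbert and Scheichl~\cite{fgs} proposed a remedy, the \emph{Projected Rayleigh Quotient Iteration} (PRQI). In its simplified form it replaces the Rayleigh quotient shift $\mu$ by $\mu-i\gamma$, where $\gamma$ is the residual norm or its square. They measure the improvement by tabulating, for a test matrix, the fraction of successful runs against the angle $\theta$ between the initial vector and the target. Their convergence theorem requires an angle that shrinks with the eigenvalue gap.

Such a table suggests the following question. \emph{Is there a version of PRQI, with the same cost per step, whose probability of success depends on $\theta$ and on nothing else?} The only possible law is $\cos^2\theta$ (Proposition~\ref{prop:forced}), so the method would have to be randomised. In this paper we construct such a method and analyse its speed.

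More precisely, let $x$ be a unit vector and let $y=(A-\mu I+i\gamma I)^{-1}x$. PRQI moves to the direction of $f=\gamma y$. The same solve also yields the remainder $g=x-if$, and for every eigenvector $v$ of $A$,
\begin{equation}\label{eq:intro}
 |v^*f|^2+|v^*g|^2=|v^*x|^2 .
\end{equation}
If we move to the direction of $f$ with probability $\|f\|^2$, and to that of $g$ otherwise, then every squared eigencomponent is preserved on average. We call such a step \emph{unbiased}. To prevent stagnation, we first rotate the pair $(f,g)$ by $45^\circ$ whenever $\|f\|^2<3/4$. We prove the following in exact arithmetic.

\begin{enumerate}
\item For every Hermitian $A$ and every initial vector, the iteration converges almost surely and reaches each eigenspace with probability $\cos^2\theta$. If $\gamma$ is the residual norm, the residuals satisfy
\[
 \E\|r^{(k)}\|\le(\sqrt3/2)^k\,\|r^{(0)}\|
\]
(Theorem~\ref{thm:global}).

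\item A second choice of $\gamma$ satisfies this bound with an extra factor two. Given that its limit is the eigenvalue $\lambda$, it reaches an angle $\varepsilon$ with probability at least $1-\eta$ within
\[
 \mathcal O\Big(\log\frac{2+\|r^{(0)}\|/\gap(\lambda)}{\eta\cos^2\theta}\Big)+\log_3\log_2\frac1\varepsilon
\]
solves, where the implied constant is absolute (Theorem~\ref{thm:count}).

\item Consider all unbiased steps in the span of $x$ and one shifted solve, where the shift is a function of $\mu$ and $\|r\|$. None guarantees a factor below $\sqrt3/2$, and only the shifts $\mu\pm i\|r\|$ guarantee this factor (Theorem~\ref{thm:shift}). Thus the shift of~\cite{fgs} is, up to conjugation, the unique solution of a minimax problem.

\item No method built from unbiased steps can guarantee, for all matrices, a residual rate better than $1/2$ per solve, even if it knows the spectrum (Theorem~\ref{thm:lower}).
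\end{enumerate}

The exact law has a price. An accurate initial vector still misses its target with probability $\sin^2\theta$, whereas PRQI always succeeded for small angles in the table of~\cite{fgs}. In return, the law holds for each individual initial vector, at every angle and for every spacing of the eigenvalues.

The law $\cos^2\theta$ is Born's rule, and the martingale argument that leads to it is known from quantum measurement theory; see Adler, Brody, Brun and Hughston~\cite{adler} and Bauer and Bernard~\cite{bauer}. The rate in~\cite{bauer} is a relative entropy, which degenerates when two eigenstates become hard to distinguish. The closest algorithm is that of Chen and Wei~\cite{chen}. They repeat a Hadamard test with the unitary $e^{-itA}$, as in phase estimation~\cite{kitaev}, and note that this can be simulated classically. They show that the expected variance does not increase, and they vary the phase of the test to avoid stagnation. Our splitting~\eqref{eq:intro} is a Hadamard test with a Cayley transform of $A$ in place of the exponential, and our rotation is such a change of phase. Ben-Or and Eldar~\cite{benor} sample approximately uniform eigenvectors by repeated squaring of a randomly perturbed dense matrix exponential. What is new here, to our knowledge, is an exact sampler at the cost of one shifted solve per step, with a sharp gap-free contraction factor and cubic final convergence.

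In numerical linear algebra, the variants of RQI in~\cite{szyld,beattie} control the limit through an interval that contains the wanted eigenvalue. Deterministic combinations of the current vector with a real-shifted solve appear in~\cite[\S1.7]{knyazev}. Spectral weights are used in~\cite{banks} to prove global convergence of shifted QR, where it does not matter which eigenvalue is found.

Section~\ref{sec:weights} fixes notation and explains why both the law $\cos^2\theta$ and a complex shift are forced. Section~\ref{sec:method} presents the method, its convergence and its optimality. Section~\ref{sec:examples} contains an exactly solvable example and two applications.

\section{Projected Rayleigh Quotient Iteration and Spectral Weights}\label{sec:weights}

Let $A\in\C^{n\times n}$ be Hermitian. For an eigenvalue $\lambda$, which may be multiple, let $P_\lambda$ be the orthogonal projection onto its eigenspace and let $\gap(\lambda)$ be its distance to the other distinct eigenvalues. The \emph{spectral weights} of a unit vector $x$ are
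\[
 p_\lambda(x)=\|P_\lambda x\|^2=\cos^2\theta_\lambda(x),
\]
where $\theta_\lambda(x)$ is the angle between $x$ and the eigenspace. They form a probability distribution on the spectrum. Its mean and standard deviation are the Rayleigh quotient and the residual norm,
\[
 \mu(x)=x^*Ax,\qquad \sigma(x)=\|(A-\mu(x)I)x\|=\min_{t\in\R}\|(A-tI)x\| .
\]
A \emph{PRQI step} with parameter $\gamma>0$ replaces $x$ by the normalised solution $y$ of $[A-(\mu(x)-i\gamma)I]y=x$; see~\cite[Section 3.1]{fgs}.

We will use the following standard residual bounds.

\begin{lemma}\label{lem:basic}
Let $x$ be a unit vector with $p=p_\lambda(x)>0$, let $0<\delta\le\gap(\lambda)$, and put
\[
 s(x)=\frac{\|(A-\lambda I)x\|}{\delta\sqrt p},\qquad d(x)=\frac{\sigma(x)}{\delta p}.
\]
Then
\[
 \tan\theta_\lambda(x)\le s(x)\le d(x)\le\frac{s(x)}{\sqrt p}
 \qquad\text{and}\qquad
 |\mu(x)-\lambda|\le\frac{\sigma(x)^2}{\delta p}.
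\]
\end{lemma}

\begin{proof}
Put $S=\|(A-\lambda I)x\|^2=\sum_t p_t(x)(t-\lambda)^2$, where the sum runs over the distinct eigenvalues. Then $S\ge\delta^2(1-p)$ and $S\ge\delta|\mu(x)-\lambda|$. Moreover,
\[
 S\ge\sigma(x)^2=\tfrac12\sum_{t,t'}p_t(x)p_{t'}(x)(t-t')^2\ge pS .
\]
These inequalities give all the claims.
\end{proof}

There is only one candidate for a law that depends on the angle alone.

\begin{proposition}\label{prop:forced}
Let $A$ have at least three distinct eigenvalues. Suppose that, from every initial vector $x$, a method converges almost surely to an eigenspace, and that it reaches the eigenspace of $\lambda$ with probability $F(p_\lambda(x))$, where $F(1)=1$. Then $F(p)=p$ for all $p\in[0,1]$.
\end{proposition}

\begin{proof}
We have $\sum_\lambda F(p_\lambda(x))=1$ for all $x$, so $F(0)=0$. Comparing the weights $(a,b,1-a-b)$ and $(a+b,0,1-a-b)$ gives $F(a+b)=F(a)+F(b)$. Hence $F$ is the identity on the rationals in $[0,1]$. Since $F\ge0$, it is also monotone.
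\end{proof}

For a memoryless iteration with this law, conditioning on the first step shows that the step has the following property.

\begin{definition}
A random unit vector $x'$ is an \emph{unbiased step} from the unit vector $x$ if $\E\,p_\lambda(x')=p_\lambda(x)$ for every eigenvalue $\lambda$.
\end{definition}

An unbiased step satisfies $\E\|(A-tI)x'\|^2=\|(A-tI)x\|^2$ for all real $t$. Taking $t=\mu(x)$ and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mono}
 \E\,\sigma(x')\le\sigma(x).
\end{equation}
With a real shift, as in classic RQI, an unbiased step makes no progress at all.

\begin{proposition}\label{prop:real}
Let $x$ have at least three non-zero spectral weights, and let $z\in\R$ not be an eigenvalue. Then every unbiased step from $x$ in $\spn\{x,(A-zI)^{-1}x\}$ is almost surely a multiple of $x$.
\end{proposition}

\begin{proof}
Write $x'=\alpha x+\beta(A-zI)^{-1}x$. The two vectors are linearly independent, so $\alpha$ and $\beta$ are bounded random variables. The polynomial $t\mapsto\E|\alpha+\beta t|^2$, $t\in\R$, has degree at most two. It equals one at three points of the form $1/(\lambda-z)$. It is therefore constant, and $\E|\beta|^2=0$.
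\end{proof}

\section{Randomised Projected Rayleigh Quotient Iteration}\label{sec:method}

A complex shift avoids this obstruction, because $|t-\mu+i\gamma|^2$ is a sum of two squares.

\begin{lemma}\label{lem:split}
Let $x$ be a unit vector, $\mu\in\R$ and $\gamma>0$. Put
\[
 y=(A-\mu I+i\gamma I)^{-1}x,\qquad f=\gamma y,\qquad g=(A-\mu I)y=x-if .
\]
Let $(h_1,h_2)$ be either $(f,g)$ or $\big((f+g)/\sqrt2,\,(f-g)/\sqrt2\big)$. Then $\|h_1\|^2+\|h_2\|^2=1$, and choosing $x'=h_j/\|h_j\|$ with probability $\|h_j\|^2$ is an unbiased step from $x$.
\end{lemma}

\begin{proof}
For every eigenvalue $\lambda$,
\begin{equation}\label{eq:weights}
 \|P_\lambda f\|^2=\frac{\gamma^2\,p_\lambda(x)}{(\lambda-\mu)^2+\gamma^2},\qquad
 \|P_\lambda g\|^2=\frac{(\lambda-\mu)^2\,p_\lambda(x)}{(\lambda-\mu)^2+\gamma^2}.
\end{equation}
Together with the parallelogram law, this gives $\|P_\lambda h_1\|^2+\|P_\lambda h_2\|^2=p_\lambda(x)$ for both pairs. Summing over $\lambda$ proves the first claim. The left-hand side is $\E\,p_\lambda(x')$, which proves the second.
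\end{proof}

The method is given in Algorithm~\ref{alg}. For $q=0$ the imaginary shift $\gamma_k$ is the residual norm $\sigma_k$. For $q=1$ it is $\min\{\sigma_k,2^k\sigma_k^2/\sigma_0\}$, which lets the method pass from the residual norm to a multiple of its square once convergence is ahead of a geometric schedule. A step that does not rotate and then selects $f$ is exactly a PRQI step. The only additional work is a few vector operations and one random number.

\begin{algorithm}[t]
\caption{Randomised PRQI}\label{alg}
\begin{algorithmic}[1]
\Require $x^{(0)}\in\C^n$ with $\|x^{(0)}\|=1$, and $q\in\{0,1\}$
\For{$k=0,1,2,\dots$}
 \State $\mu_k\gets\mu(x^{(k)})$, $\sigma_k\gets\sigma(x^{(k)})$; stop if $\sigma_k=0$
 \State $\ell_k\gets q\,2^{-k}\sigma_0$, \ $\gamma_k\gets\sigma_k^2/\max\{\sigma_k,\ell_k\}$
 \State Solve $[A-(\mu_k-i\gamma_k)I]y=x^{(k)}$ for $y$
 \State $f\gets\gamma_k y$, \ $g\gets x^{(k)}-if$
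 \If{$\|f\|^2<3/4$}
  \State $(f,g)\gets\big((f+g)/\sqrt2,\,(f-g)/\sqrt2\big)$ \Comment{Rotate}
 \EndIf
 \State $x^{(k+1)}\gets f/\|f\|$ with probability $\|f\|^2$, and $g/\|g\|$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

If the algorithm stops at an exact eigenvector, we regard all later iterates as equal to it, and we keep $\ell_k=q\,2^{-k}\sigma_0$ for all $k$. We write $\F_k$ for the history up to $x^{(k)}$, and
\[
 \kappa=\sqrt3/2 .
\]

\subsection{Global convergence}

The analysis rests on a symmetry that appears when $\gamma$ equals the residual norm. The two outcomes of a step then contribute equally to the expected residual, and their contribution can be computed exactly. For any vector $h$ define $R(h)\ge0$ by
\begin{equation}\label{eq:R}
 R(h)^2=\|h\|^2\|Ah\|^2-(h^*Ah)^2 ,
\end{equation}
so that $R(h)=\|h\|^2\,\sigma(h/\|h\|)$ for $h\ne0$.

\begin{lemma}\label{lem:contract}
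In Lemma~\ref{lem:split}, take $\mu=\mu(x)$ and $\gamma=\sigma(x)>0$. Put $a=\|f\|^2$ and $b=f^*g\in\R$. Then
\begin{equation}\label{eq:identity}
 \frac{\E\,\sigma(x')}{\sigma(x)}=
 \begin{cases}
  2\sqrt{a(1-a)-b^2}&\text{for the pair }(f,g),\\[2pt]
  2\sqrt{\tfrac14-(1-a)^2-b^2}&\text{for the rotated pair.}
 \end{cases}
\end{equation}
In particular, if the rotated pair is used exactly when $a<3/4$, then $\E\,\sigma(x')\le\kappa\,\sigma(x)$.
\end{lemma}

\begin{proof}
Replacing $A$ by $(A-\mu I)/\gamma$ changes neither $f$, $g$ nor the ratio in~\eqref{eq:identity}. We may thus assume $\mu=0$ and $\gamma=\sigma(x)=1$, so that $f=y$ and $g=Ay$. Put $m_j=y^*A^jy$. Since $x=(A+iI)y$, we have $x^*A^jx=m_j+m_{j+2}$. For $j=0,1,2$ this quantity equals $1,0,1$. Hence
\[
 (m_0,m_1,m_2,m_3,m_4)=(a,\;b,\;1-a,\;-b,\;a).
\]
It follows that $R(f)^2=m_0m_2-m_1^2$ and $R(g)^2=m_2m_4-m_3^2$ are both equal to $a(1-a)-b^2$. For $h_\pm=(I\pm A)y/\sqrt2$ we find
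\[
 \|h_\pm\|^2=\tfrac12\pm b,\qquad h_\pm^*Ah_\pm=\pm(1-a),\qquad \|Ah_\pm\|^2=\tfrac12\mp b,
\]
and so $R(h_\pm)^2=\frac14-b^2-(1-a)^2$. As $\E\,\sigma(x')=R(h_1)+R(h_2)$, this proves~\eqref{eq:identity}. Finally, $a(1-a)\le\frac3{16}$ for $a\ge\frac34$, and $\frac14-(1-a)^2<\frac3{16}$ for $a<\frac34$.
\end{proof}

\begin{theorem}\label{thm:global}
Let $A$ be Hermitian, let $x^{(0)}$ be any unit vector and let $q\in\{0,1\}$. The iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:rate}
 \E\,\sigma_k\le\E\,\sigma_k+\ell_k\le(1+q)\,\kappa^k\sigma_0\qquad\text{for all }k\ge0 .
\end{equation}
There is a random eigenvalue $\Lambda$ such that $\mu_k\to\Lambda$ and $\theta_\Lambda(x^{(k)})\to0$ almost surely. For every eigenvalue $\lambda$ and every $k\ge0$,
\begin{equation}\label{eq:born}
 \PP(\Lambda=\lambda\mid\F_k)=p_\lambda(x^{(k)}).
\end{equation}
In particular, $\PP(\Lambda=\lambda)=\cos^2\theta_\lambda(x^{(0)})$ and $\E|\mu_k-\Lambda|\le(1+q)\kappa^k\sigma_0$.
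\end{theorem}

\begin{proof}
If $\sigma_k\ge\ell_k$ and $\sigma_k>0$, then $\gamma_k=\sigma_k$ and Lemma~\ref{lem:contract} applies. Otherwise $\sigma_k\le\ell_k$ and we use~\eqref{eq:mono}. In both cases,
\[
 \E(\sigma_{k+1}\mid\F_k)\le\kappa\sigma_k+(1-\kappa)\ell_k .
\]
Since $\ell_{k+1}=\ell_k/2$ and $\frac32-\kappa\le\kappa$, we obtain $\E(\sigma_{k+1}\mid\F_k)+\ell_{k+1}\le\kappa(\sigma_k+\ell_k)$. This proves~\eqref{eq:rate}. Thus $\sum_k\sigma_k$ has finite mean, and $\sigma_k\to0$ almost surely.

The rest is the martingale argument of~\cite{adler,bauer}. By Lemma~\ref{lem:split}, each sequence $p_\lambda(x^{(k)})$ is a bounded martingale, so it converges almost surely. The limiting weights form a distribution of variance zero, that is, a point mass at some eigenvalue $\Lambda$. A bounded martingale is the conditional expectation of its limit, which gives~\eqref{eq:born}. By~\eqref{eq:born}, $\E(|\mu_k-\Lambda|^2\mid\F_k)=\sigma_k^2$, and the last claim follows.
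\end{proof}

Each iterate is a function of $A$ applied to $x^{(0)}$. Hence, even if $\Lambda$ is multiple, the iterates converge in angle to the single eigenvector $P_\Lambda x^{(0)}$.

\subsection{Local convergence and the number of solves}

Close to an eigenvector the algorithm stops rotating, and it takes the PRQI step with high probability.

\begin{lemma}\label{lem:local}
In the setting of Lemma~\ref{lem:basic}, let $0<\gamma\le\sigma(x)$ and suppose that
\[
 e:=\frac{\sigma(x)^2}{\gamma\delta p}\le\frac14 .
\]
Let $f$ be as in Lemma~\ref{lem:split} with $\mu=\mu(x)$, and put $x^+=f/\|f\|$. Then
\[
 \|f\|^2>\tfrac34,\qquad \|P_\lambda f\|^2\ge(1-e^2)p,\qquad p_\lambda(x^+)\ge p,
\]
and
\begin{equation}\label{eq:local}
 d(x^+)\le\frac{2\gamma}{\delta}\,d(x)\le2\,d(x)^2\le\tfrac12 d(x).
\end{equation}
\end{lemma}

\begin{proof}
We have $\gamma/\delta\le d(x)\le e\le\frac14$. Lemma~\ref{lem:basic} therefore gives $p\ge\frac{16}{17}$ and $|\mu-\lambda|\le e\gamma\le\delta/16$. By~\eqref{eq:weights},
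\[
 \|f\|^2\ge\|P_\lambda f\|^2\ge\frac{p}{1+e^2}\ge\Big(\frac{16}{17}\Big)^2>\frac34,
\]
which proves the first two claims. For an eigenvalue $t\ne\lambda$, the step from $x$ to $x^+$ multiplies $\sqrt{p_t/p_\lambda}$ by
\[
 \frac{|\lambda-\mu+i\gamma|}{|t-\mu+i\gamma|}\le\omega:=\frac{\sqrt{17/16}}{15/16}\,\frac\gamma\delta<1 .
\]
Hence $p_\lambda(x^+)\ge p$. Since $s^2=\delta^{-2}\sum_t(t-\lambda)^2p_t/p_\lambda$, we also have $s(x^+)\le\omega s(x)$. Lemma~\ref{lem:basic} now yields
\[
 d(x^+)\le\sqrt{\tfrac{17}{16}}\;s(x^+)\le\frac{17}{15}\,\frac\gamma\delta\,d(x),
\]
and~\eqref{eq:local} follows.
\end{proof}

Combining the lemma with the global rate bounds the total work from an arbitrary initial vector. The bound involves only the gap of the eigenvalue that is actually reached. Here $\log$ is the natural logarithm.

\begin{theorem}\label{thm:count}
Let $\sigma_0>0$, let $\lambda$ be an eigenvalue with $p_\lambda(x^{(0)})>0$, and let $0<\eta<1$. Put
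\[
 L=\frac{\max\{1,\sigma_0/\gap(\lambda)\}}{p_\lambda(x^{(0)})},\qquad
 K=\Big\lceil7\log\frac{8L}\eta\Big\rceil,\qquad
 K'=K+\lceil\log_2(K+1)\rceil .
\]
Conditionally on $\Lambda=\lambda$, the following holds with probability at least $1-\eta$. Every step $k\ge K$ performed by Algorithm~\ref{alg} is a PRQI step, and
\begin{equation}\label{eq:order}
 \tan\theta_\lambda(x^{(K'+j)})\le2^{-(2+q)^j}\qquad\text{for all }j\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Take $\delta=\min\{\gap(\lambda),\sigma_0\}$ and write
\[
 p_k=p_\lambda(x^{(k)}),\qquad d_k=\frac{\sigma_k}{\delta p_k},\qquad e_k=\frac{\max\{\sigma_k,\ell_k\}}{\delta p_k}.
\]
Then $L=\sigma_0/(\delta p_0)$, and $e_k$ is the quantity $e$ of Lemma~\ref{lem:local} at step $k$. Let $\QQ=\PP(\,\cdot\mid\Lambda=\lambda)$. By~\eqref{eq:born}, $\QQ$ has density $p_k/p_0$ with respect to $\PP$ on $\F_k$. In particular $p_k>0$ holds $\QQ$-almost surely, and~\eqref{eq:rate} gives
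\begin{equation}\label{eq:eK}
 \E_\QQ\,e_K\le\frac{\E\max\{\sigma_K,\ell_K\}}{\delta p_0}\le2L\kappa^K .
\end{equation}

Suppose that $e_k\le\frac14$ and that step $k$ is performed. By Lemma~\ref{lem:local} there is no rotation. Given $\F_k$, the $\QQ$-probability of selecting $f$ is
\[
 \|f\|^2\,\frac{p_\lambda(f/\|f\|)}{p_k}=\frac{\|P_\lambda f\|^2}{p_k}\ge1-e_k^2 .
\]
If $f$ is selected, then $d_{k+1}\le d_k/2$, $\ell_{k+1}=\ell_k/2$ and $p_{k+1}\ge p_k$. Hence $e_{k+1}\le e_k/2$.

Let $G$ be the event that $e_K\le\frac14$ and every step $k\ge K$ that is performed is a PRQI step. If $e_K\le\frac14$, then summing over the first step that is not a PRQI step gives
\[
 \QQ(G^c\mid\F_K)\le\sum_{j\ge0}4^{-j}e_K^2\le4e_K .
\]
The bound $4e_K$ is trivial if $e_K>\frac14$. By~\eqref{eq:eK} and $7\log(1/\kappa)>1$, we conclude that $\QQ(G^c)\le8L\kappa^K\le\eta$.

It remains to prove~\eqref{eq:order} on $G$. Recall that $\tan\theta_\lambda(x^{(k)})\le d_k$, and note that $d_k=0$ once the algorithm has stopped. By~\eqref{eq:local}, $2d_{k+1}\le(2d_k)^2$ for $k\ge K$, so
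\begin{equation}\label{eq:quad}
 2d_{K+j}\le2^{-2^j}\qquad\text{for all }j\ge0 .
\end{equation}
This settles the case $q=0$. For $q=1$ we have $\gamma_k\le2^k\sigma_k^2/\sigma_0\le2^k\delta d_k^2$, because $\delta\le\sigma_0$. Thus~\eqref{eq:local} gives $d_{k+1}\le2^{k+1}d_k^3$. The numbers $c_k=2^{1+k/2}d_k$ therefore satisfy $c_{k+1}\le c_k^3$ for $k\ge K$. With $J=K'-K$ we have $2^J\ge K+1$ and $2^J\ge J+1$, so~\eqref{eq:quad} yields
\[
 c_{K'}\le2^{(K+J)/2-2^J}\le\tfrac12 .
\]
Hence $d_{K'+j}\le c_{K'+j}\le2^{-3^j}$.
\end{proof}

Letting $\eta\to0$ gives the following.

\begin{corollary}
Almost surely, all but finitely many steps of Algorithm~\ref{alg} are PRQI steps. The convergence has R-order at least two for $q=0$ and at least three for $q=1$.
\end{corollary}

\subsection{Optimality}

Algorithm~\ref{alg} uses one particular shift and only two splittings. We now show that the factor $\kappa$ cannot be improved by another shift $\mu+\zeta\sigma$, or by any other unbiased use of the solve. The PRQI shift corresponds to $\zeta=-i$.

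\begin{theorem}\label{thm:shift}
Let $A=\diag(-3,0,3)$ and $\zeta\in\C$. There are a unit vector $x\in\C^3$ with $\sigma(x)>0$ and a constant $c\ge\kappa$ with the following properties. The shift $z=\mu(x)+\zeta\sigma(x)$ is not an eigenvalue, and every unbiased step $x'$ from $x$ in $\spn\{x,(A-zI)^{-1}x\}$ satisfies
\[
 \E\,\sigma(x')\ge c\,\sigma(x).
\]
If $\zeta\ne\pm i$, then $c>\kappa$.
\end{theorem}

\begin{proof}
For real $\zeta$, choose $x$ with three non-zero weights such that $z$ is not an eigenvalue. This is possible because $\mu+\zeta\sigma$ is a continuous, non-constant function of the positive weights. Proposition~\ref{prop:real} then gives $c=1$.

Now let $\zeta\notin\R$, and put $y=(1,4,1)^T/\sqrt{18}$. The moments $y^*A^jy$, $j=0,\dots,4$, are $1,0,1,0,9$. For $h=(\alpha I+\beta A)y$ with $\alpha,\beta\in\C$, we thus have
\[
 \|h\|^2=|\alpha|^2+|\beta|^2,\qquad h^*Ah=2\real(\bar\alpha\beta),\qquad \|Ah\|^2=|\alpha|^2+9|\beta|^2 .
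\]
Substituting into~\eqref{eq:R} gives
\begin{equation}\label{eq:square}
 R(h)^2=\big(|\alpha|^2+3|\beta|^2\big)^2+4\big(\imag(\bar\alpha\beta)\big)^2 .
\end{equation}
Consequently, every unit vector $h\in\spn\{y,Ay\}$ satisfies
\begin{equation}\label{eq:linear}
 \sigma(h)\ge|\alpha|^2+3|\beta|^2=\tfrac34+\tfrac14\|Ah\|^2 .
\end{equation}

For $z\in\C$ define the unit vector $x_z=(A-zI)y/\sqrt{1+|z|^2}$. Then
\[
 \mu(x_z)=-\frac{2\real z}{1+|z|^2},\qquad
 \sigma(x_z)=\frac{\sqrt{(|z|^2+3)^2+4(\imag z)^2}}{1+|z|^2}>0 .
\]
The map $z\mapsto\mu(x_z)+\zeta\sigma(x_z)$ is continuous and bounded, so it has a fixed point $z$ by Brouwer's theorem. Take $x=x_z$. Since $\imag z=\sigma(x)\imag\zeta\ne0$, the shift is not an eigenvalue, and $\spn\{x,(A-zI)^{-1}x\}=\spn\{y,Ay\}$.

An unbiased step preserves the mean of the right-hand side of~\eqref{eq:linear}. Therefore
\[
 \E\,\sigma(x')\ge\tfrac34+\tfrac14\|Ax\|^2=\frac{|z|^2+3}{|z|^2+1}=c\,\sigma(x),
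 \qquad
 c=\Big(1+\frac{4(\imag z)^2}{(|z|^2+3)^2}\Big)^{-1/2}.
\]
Finally, $(|z|^2+3)^2\ge12|z|^2\ge12(\imag z)^2$, so $c\ge\kappa$. Equality requires $z=\pm i\sqrt3$. In that case $\mu(x)=0$ and $\sigma(x)=\sqrt3$, so $\zeta=\pm i$.
\end{proof}

By scaling and shifting $A$, we can give $\mu(x)$ and $\sigma(x)>0$ any prescribed values in this theorem. A rule $z=z(\mu,\sigma)$ that guarantees the factor $\kappa$ must therefore satisfy $z=\mu\pm i\sigma$ at every $(\mu,\sigma)$.

Next we allow much more general methods. An \emph{unbiased method} proceeds in rounds. In round $j$ it chooses an integer cost $m_j\ge1$ and a subspace of dimension at most $m_j+1$. These may depend on the past and on full knowledge of $A$. It then moves to a vector in this subspace by a step that is unbiased conditionally on all earlier choices, including the subspace. This covers any unbiased step in the span of the current vector and the results of $m_j$ solves or matrix--vector products. The proof below adapts the dimension argument behind Nayak's bound in quantum information~\cite{nayak}.

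\begin{theorem}\label{thm:lower}
Let an unbiased method start at $x^{(0)}$ and stop at $\hat x$, with total cost at most $k$. There is a random variable $Z$ with $\E Z\le2^k$ such that $p_\lambda(\hat x)\le Z\,p_\lambda(x^{(0)})$ for all $\lambda$. In particular, for $A=\diag(1,\dots,n)$ and $x^{(0)}=(1,\dots,1)^T/\sqrt n$,
\begin{equation}\label{eq:lower}
 \PP\Big(\min_\lambda\theta_\lambda(\hat x)\le\frac\pi4\Big)\le\frac{2^{k+1}}n
 \qquad\text{and}\qquad
 \E\,\sigma(\hat x)\ge\Big(2^{-k}-\frac1n\Big)\sigma(x^{(0)}).
\end{equation}
\end{theorem}

\begin{proof}
Consider round $j$, leading from $x$ to $x'$, and condition on all earlier choices. The matrix $W=\E\,x'x'^*$ has rank at most $m_j+1$, and $x'$ lies in its range almost surely. Put $Z_j=x'^*W^+x'$, where $W^+$ is the pseudoinverse. Then
\[
 \E Z_j=\tr(W^+W)\le m_j+1\le2^{m_j}.
\]
The Cauchy--Schwarz inequality gives $|u^*x'|^2\le Z_j\,u^*Wu$ for all $u$. Summing over an orthonormal basis of an eigenspace, we get
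\[
 p_\lambda(x')\le Z_j\tr(P_\lambda W)=Z_j\,p_\lambda(x).
\]
Let $Z$ be the product of the $Z_j$ over the rounds performed. The partial products of $2^{-m_j}Z_j$ form a non-negative supermartingale, so optional stopping gives $\E Z\le2^k$.

In the special case, all weights of $\hat x$ are at most $Z/n$. The first bound in~\eqref{eq:lower} is then Markov's inequality. For the second, spread each weight uniformly over the unit interval centred at its eigenvalue. The resulting density is at most $Z/n$ and has variance $\sigma(\hat x)^2+\frac1{12}$. A density bounded by $B$ has variance at least $1/(12B^2)$, so $\sqrt{12}\,\sigma(\hat x)+1\ge n/Z$. Now use $\E(1/Z)\ge2^{-k}$ and $\sqrt{12}\,\sigma(x^{(0)})\le n$.
\end{proof}

For this matrix and initial vector, $L\le n^2$ in Theorem~\ref{thm:count}. Algorithm~\ref{alg} thus comes within $45^\circ$ of an eigenvector with probability at least $1/2$ after $\mathcal O(\log n)$ solves. By~\eqref{eq:lower}, every unbiased method needs cost at least $\log_2n-2$ to do so.

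\subsection{Inexact solves, generalised problems and operators}

Errors in the linear solves bias the weights by an amount that does not depend on the eigenvalue spacing.

\begin{proposition}\label{prop:inexact}
Let $\varepsilon_0,\varepsilon_1,\ldots\in[0,1)$. Suppose that the solve in step $k$ returns a vector $y$ for which $\tilde x=[A-(\mu_k-i\gamma_k)I]y$ satisfies $\|\tilde x-x^{(k)}\|\le\varepsilon_k$. Suppose also that line 5 is replaced by $f=\gamma_ky/\|\tilde x\|$ and $g=(A-\mu_kI)y/\|\tilde x\|$. Then, for every set $S$ of eigenvalues,
\[
 \Big|\sum_{\lambda\in S}\big(\E\,p_\lambda(x^{(k)})-p_\lambda(x^{(0)})\big)\Big|\le\varepsilon_0+\dots+\varepsilon_{k-1}.
\]
\end{proposition}

\begin{proof}
Write $x=x^{(j)}$. By Lemma~\ref{lem:split}, step $j$ is an unbiased step from $u=\tilde x/\|\tilde x\|$. The angle $\phi$ between $u$ and $x$ satisfies $\sin\phi\le\varepsilon_j$. The matrix $uu^*-xx^*$ has rank at most two, trace zero and norm $\sin\phi$. Hence $|\tr P(uu^*-xx^*)|\le\varepsilon_j$ for every orthogonal projection $P$. Take $P=\sum_{\lambda\in S}P_\lambda$ and sum over $j$.
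\end{proof}

For a generalised problem $Av=\lambda Mv$ with $M$ Hermitian and positive definite, all results apply to $M^{-1/2}AM^{-1/2}$, as in~\cite[Section 3.3]{fgs}. One solves $[A-(\mu_k-i\gamma_k)M]y=Mx^{(k)}$, measures vectors and angles in the $M$-inner product, and measures the residual $(A-\mu_kM)x^{(k)}$ in the $M^{-1}$-norm.

Since~\eqref{eq:rate} involves neither a gap nor $\|A\|$, the method also samples continuous spectra.

\begin{proposition}
Let $A$ be a self-adjoint operator on a complex Hilbert space, and let $x^{(0)}$ be a unit vector in its domain $D(A)$. Then~\eqref{eq:rate} holds, and $\mu_k$ converges almost surely to a random variable whose law is the spectral measure of $x^{(0)}$.
\end{proposition}

\begin{proof}
If $x\in D(A)$, then $y\in D(A^2)$ and $f,g\in D(A)$, so the iteration is well defined. Let $\nu_k$ be the spectral measure of $x^{(k)}$. The proof of Lemma~\ref{lem:split} gives $\E(\nu_{k+1}\mid\F_k)=\nu_k$. In Lemma~\ref{lem:contract} we read $m_0,\dots,m_4$ as moments of the spectral measure of $y$, which are finite. Thus~\eqref{eq:mono} and~\eqref{eq:rate} hold as before. Moreover,
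\[
 \E|\mu_{k+1}-\mu_k|\le\E\|(A-\mu_kI)x^{(k+1)}\|\le\E\,\sigma_k
\]
is summable, so $\mu_k$ converges almost surely to some $\Lambda$. For bounded $1$-Lipschitz $\varphi$ we have $|\varphi(\mu_k)-\int\varphi\,d\nu_k|\le\sigma_k$. Taking expectations and letting $k\to\infty$ gives $\E\varphi(\Lambda)=\int\varphi\,d\nu_0$.
\end{proof}

\section{Examples}\label{sec:examples}

The examples in this section are exact calculations. We report no floating-point experiments.

\begin{example}[A $3\times3$ matrix]
Let $A=\diag(-1,0,1)$ and $q=0$. Let $x^{(0)}$ have weights $(\tau/2,\,1-\tau,\,\tau/2)$ with $0<\tau\le\frac13$. Then $\mu_0=0$, $\gamma_0^2=\tau$ and $\|f\|^2=1/(1+\tau)\ge\frac34$, so there is no rotation. Selecting $f$ replaces $\tau$ by $\tau^2$. Selecting $g$ leads to the weights $(\frac12,0,\frac12)$. PRQI would stagnate there, but Algorithm~\ref{alg} rotates and lands on one of the two outer eigenvectors in a single step. The interior eigenvector is reached exactly when $f$ is always selected. By Euler's product formula, this has probability
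\[
 \prod_{k\ge0}\frac1{1+\tau^{2^k}}=1-\tau ,
\]
in agreement with Theorem~\ref{thm:global}. For $\tau=\frac13$ we get $\E\,\sigma_1=\frac34\cdot\frac13+\frac14=\kappa\sigma_0$, so the bound of Lemma~\ref{lem:contract} is attained.
\end{example}

\begin{example}[A uniformly random eigenpair]
Let $A$ have at least two distinct eigenvalues, let $q=1$, and start from a uniformly chosen coordinate vector. Then
\[
 \PP(\Lambda=\lambda)=\frac{\tr P_\lambda}{n},
\]
so $\Lambda$ is exactly uniform among the $n$ eigenvalues, counted with multiplicity. No knowledge of the spectrum and no inertia counts are needed. By Theorem~\ref{thm:global}, the event $p_\Lambda(x^{(0)})<\eta/n$ has probability at most $\eta$. Also $\sigma_0\le\spread(A)=\lambda_{\max}-\lambda_{\min}$. Theorem~\ref{thm:count} therefore shows that, with probability at least $1-2\eta$, an angle $\varepsilon\le\frac12$ is reached within
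\[
 \mathcal O\Big(\log\frac{n\,\spread(A)}{\eta\,\gap(\Lambda)}\Big)+\log_3\log_2\frac1\varepsilon
\]
solves.
\end{example}

\begin{example}[Invariant subspaces]
The law extends to subspaces through the sequential sampling scheme of Hough, Krishnapur, Peres and Vir\'ag~\cite{hkpv}. Let $A$ have simple eigenvalues and let $\mathcal X_0$ be a subspace of dimension $m$. For $j=1,\dots,m$, start Algorithm~\ref{alg} from a uniformly chosen member of an orthonormal basis of $\mathcal X_{j-1}$. Let $w_j$ be the exact limiting unit eigenvector, and put $\mathcal X_j=\mathcal X_{j-1}\cap w_j^\perp$.

Write $\Pi_j$ for the orthogonal projection onto $\mathcal X_j$. By Theorem~\ref{thm:global}, a given sequence $w_1,\dots,w_m$ has probability
\[
 \prod_{j=1}^m\frac{\|\Pi_{j-1}w_j\|^2}{m-j+1}=\frac1{m!}\det\big(w_j^*\Pi_0w_l\big)_{j,l=1}^m .
\]
The equality holds because the $\Pi_{j-1}w_j$ are the Gram--Schmidt vectors of the $\Pi_0w_j$. Summing over the $m!$ orderings, we find that each $m$-dimensional invariant subspace is obtained with probability $\prod_j\cos^2\theta_j$, where the $\theta_j$ are its principal angles with $\mathcal X_0$.
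\end{example}

\section{Conclusion}

The complex shift of PRQI splits the current vector into two parts whose squared eigencomponents add up to the original ones. Choosing between them at random gives an eigenvalue iteration whose limit has the law $\cos^2\theta$ for every Hermitian matrix and every initial vector. The expected residual decays geometrically without any assumption on the spectrum, and the final convergence is quadratic or cubic. Among shifts determined by the Rayleigh quotient and the residual norm, the PRQI shift and its conjugate give the best guarantee for a single unbiased step.

The best worst-case rate per solve over many unbiased steps remains open. Theorems~\ref{thm:global} and~\ref{thm:lower} place it between $1/2$ and $\sqrt3/2$. Our lower bounds do not cover algorithms whose intermediate steps are biased. Finally, Proposition~\ref{prop:inexact} controls the bias caused by inexact solves but not their effect on the rate, which a full floating-point analysis would have to address.

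\end{document}
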